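\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{Linear Convergence for Stochastic Non-smooth Optimization with Unknown Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic non-smooth convex problems become easier when the objective is \emph{locally polyhedral}, meaning that it exceeds its minimum by at least $L$ times the distance to the optimal set. For such problems, Supittayapornpong and Neely obtained expected error $O(1/T)$ from $T$ stochastic subgradients of norm at most $G$, without using $L$. This paper studies how fast an algorithm can be when $L$ is unknown. Let $\kappa=G/L$. When the minimizer is unique, an algorithm is given with expected error $\exp(-\Omega(T/\kappa^2))$. The exponent is optimal up to a constant, even if $L$ is known. For an arbitrary optimal set, a second algorithm loses a factor $(\log\kappa)^{1+o(1)}$ in the exponent. Finally, this loss is shown to be necessary, up to $\log\log\kappa$ factors, for every dimension-free guarantee.
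\end{abstract}

\section{Introduction}
Many objectives in learning and operations research are convex and have a kink at the minimum. The hinge loss with a $1$-norm penalty is a standard example. A kink rules out methods for smooth functions. It can also help, because subgradients then stay large arbitrarily close to the solution.

The problem studied here is
\[
 \min_{w\in\W}F(w),
\]
where $\W$ is closed and convex and $F$ is convex. An algorithm learns about $F$ only by sending points of $\W$ to an oracle, which answers with unbiased stochastic subgradients of norm at most $G$. The function is locally polyhedral, or has weak sharp minima \cite{BF}, if $F(w)-F^*$ is at least $L$ times the distance from $w$ to the optimal set. The condition number is $\kappa=G/L$.

After $T$ oracle calls the algorithm returns $\hat w$, and its error is $\E[F(\hat w)]-F^*$. Convergence is \emph{linear} if the error decays like $e^{-cT}$, and $c$ is then called the exponent. The sharpness $L$ is rarely available in practice, so an algorithm should not depend on it.

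The main theorem of Supittayapornpong and Neely \cite{SN} gives error $O(\epsilon)$ after $O(1/\epsilon)$ calls, with a step size that depends on $\epsilon$ but not on $L$. Faster rates are known when $L$ is given. With exact subgradients, $O(\kappa^2\log(1/\epsilon))$ calls suffice \cite{Goffin,RSG}. With stochastic subgradients, Xu, Lin and Yang \cite{XLY} use $O(\kappa^2\log(1/\epsilon)\log(\log(1/\epsilon)/\delta))$ calls for confidence $1-\delta$, and $O(\kappa^2\log^2(1/\epsilon))$ calls for expected error $\epsilon$. (A linear rate in expectation was stated in \cite{YL}, but \cite{XLY} reports that its authors' earlier expectation bound was erroneous.) Related high-probability results appear in \cite{DDC,LWY}. Unknown growth can be handled for exact oracles \cite{RG,ACN,JTZ}, and for stochastic oracles at polynomial rates \cite{JN,Liu}. If a target $\epsilon$ is fixed, one can also try increasing guesses of $\kappa$ in turn. That device does not give the best error for a given $T$, since the right target then depends on $\kappa$.

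This paper proves three results, under the assumptions of \cite{SN}. The algorithms use neither $L$, nor $F^*$, nor a target accuracy, and their bounds do not depend on the dimension.
\begin{itemize}
\item If the minimizer is unique, the exponent $\Omega(1/\kappa^2)$ is attained for all $\kappa$ at once (Theorem \ref{thm:unique}). This order is optimal even for known $L$.
\item For an arbitrary optimal set, the exponent $1/(\kappa^2(\log\kappa)^{1+o(1)})$ is attained for all $\kappa$ at once. On a given range $\kappa\le\bar\kappa$, the loss relative to $1/\kappa^2$ is $O(\log\bar\kappa)$ (Theorem \ref{thm:general}).
\item For arbitrary optimal sets, every algorithm loses a factor $\Omega(\log\bar\kappa/\log\log\bar\kappa)$ somewhere on that range, in high enough dimension (Theorem \ref{thm:price}).
\end{itemize}
Thus uniqueness of the minimizer decides whether ignorance of $L$ costs more than a constant factor. These results appear to be new. Other prices of adaptivity are known for an unknown initial distance \cite{CH} and for best-arm identification with a fixed budget \cite{CL}.

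Section \ref{sec:pre} gives the assumptions, the first algorithm and a concentration bound. Sections \ref{sec:unique} and \ref{sec:general} treat unique minima and general optimal sets. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\W\subseteq\mathbb{R}^N$ carry the Euclidean norm. Write $B(z,r)$ for the closed ball with center $z$ and radius $r$, and $\Pi$ for Euclidean projection.

\begin{assumption}\label{ass:sol}
The function $F$ is convex and continuous on $\W$, and attains its minimum $F^*$.
\end{assumption}
The optimal set is $\W^*$. Let $d(w)$ be the distance from $w$ to $\W^*$, and let $\Delta(w)=F(w)-F^*$.

\begin{assumption}\label{ass:G}
Given the past, the answer $\hat g$ to a query $w\in\W$ has as its mean a subgradient of $F$ at $w$, and $\norm{\hat g}\le G$.
\end{assumption}
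In particular, $\Delta(w)\le Gd(w)$.

Both algorithms take as input $G$, a point $w_0\in\W$, a radius $R\ge d(w_0)$ and the budget $T$. The last two inputs can be removed by staggered restarts, as in \cite{SN}. Run the algorithm from $w_0$ with $T=R=1,2,4,\dots$, and report the latest completed output. After $t$ calls that run has $t/4\le T\le t$. Hence the bounds below apply once $t\ge4d(w_0)$, with $R$ replaced by $t$ and the exponent divided by four. No attempt is made to optimize constants.

\subsection{Betting Balls}
Let $\D=\W\cap B(w_0,R)$. Algorithm \ref{alg:balls} keeps a finite list of balls. A ball $b$ has a fixed rate $\lambda_b$, center $z_b$ and radius $r_b$. It also has a position $c_b$ and a weight $a_b$, which change over time. The ball represents the guess that the minimizer lies in $B(z_b,r_b)$ and that $L/G$ is of order $\lambda_b$. In each round it bets part of its weight that the subgradient points away from its position. The query is placed where the bets cancel, so that one oracle call serves all guesses.

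Define the Huber function by $H_r(x)=x^2/(2r)$ for $0\le x\le r$ and $H_r(x)=x-r/2$ for $x>r$.

\begin{algorithm}
\caption{Betting Balls}\label{alg:balls}
\begin{algorithmic}
\STATE For $k=0,\dots,\lceil\log_2T\rceil$, create a ball with rate $2^{-12-k}$, radius $R$, center and position $w_0$, and weight $\frac1{(k+1)(k+2)}$.
\FOR{$t=1,\dots,T$}
 \STATE Let $w_t$ minimize $\sum_b a_b\lambda_bH_{r_b}(\norm{w-c_b})$ over $w\in\mathbb{R}^N$. Query $w_t$ and set $h_t=\hat g/G$.
 \FOR{each ball $b$ present at the start of the round}
  \STATE $m_b\leftarrow\max\{r_b,\norm{w_t-c_b}\}$
  \STATE Create a child with rate $\lambda_b$, radius $r_b/64$, center and position $w_t$, and weight $\lambda_b^2a_b$.
  \STATE $a_b\leftarrow a_b\left(1+\lambda_b\inner{h_t}{w_t-c_b}/m_b-\lambda_b^2\right)$
  \STATE $c_b\leftarrow\Pi_{\D\cap B(z_b,r_b)}\left[c_b-\lambda_br_b^2h_t/m_b\right]$
 \ENDFOR
\ENDFOR
\STATE Return a query $\hat w$ that minimizes the radius $\rho$ needed for $B(\hat w,\rho)$ to contain $w_t$ for more than $T/2$ indices $t$.
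\end{algorithmic}
\end{algorithm}

Querying a weighted median and reweighting is the idea of probabilistic bisection on a line \cite{Horstein,BZ}. Weighting experts by their learning rates comes from MetaGrad \cite{MetaGrad}. The last line is the majority rule of Nemirovski and Yudin \cite{NY}. The additional ingredient is the family of moving, reproducing balls, which replaces the density of probabilistic bisection and avoids any dependence on the dimension. Children with the same rate, radius and birth round can be merged, so only $O(T^2\log T)$ balls need to be stored.

\subsection{Basic Results}
The two lemmas here hold for every sequence of answers with $\norm{h_t}\le1$.

\begin{lemma}\label{lem:weight}
Every query lies in $\D$. All weights are positive, and after each round their sum is at most $1$.
\end{lemma}
\begin{proof}
The optimality condition for $w_t$ is
\[
 \sum_b a_b\lambda_b(w_t-c_b)/m_b=0 .
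\]
So $w_t$ is a convex combination of positions, all of which lie in $\D$. The same equation shows that the terms containing $h_t$ cancel in the sum of the new weights. The amount $\lambda_b^2a_b$ lost by a ball goes to its child. Hence the total weight keeps its initial value, which is below $1$. Positivity follows from $\norm{w_t-c_b}\le m_b$ and $\lambda_b\le2^{-12}$.
\end{proof}

Fix a minimizer $w^*\in\D$. For a ball with $w^*\in B(z_b,r_b)$, define its \emph{value}
\[
 v_b=\frac{a_b}{r_b}\exp\left(-\frac{\norm{c_b-w^*}^2}{2r_b^2}\right).
\]
Such a ball has $\norm{c_b-w^*}\le2r_b$, and therefore
\begin{equation}\label{eq:m}
 \tfrac13\norm{w_t-w^*}\le m_b\le\norm{w_t-w^*}+2r_b .
\end{equation}

\begin{lemma}\label{lem:value}
Suppose a ball $b$ of rate $\lambda$ contains $w^*$. Let $v_b$ and $v_b'$ be its values before and after round $t$, and let $X_b=\lambda\inner{h_t}{w_t-w^*}/m_b$. Then $|X_b|\le3\lambda$ and
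\begin{equation}\label{eq:parent}
 v_b'\ge v_b\exp(X_b-3\lambda^2).
\end{equation}
If $\norm{w_t-w^*}\le r_b/64$, the new child also contains $w^*$, and its value $v_b''$ satisfies
\begin{equation}\label{eq:child}
 v_b'+v_b''\ge v_b\exp(X_b+21\lambda^2).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $X_b$ follows from \eqref{eq:m}. Drop the subscript $b$, and mark updated quantities with a prime. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
 \log(a'/a)\ge\lambda\inner{h_t}{w_t-c}/m-\tfrac52\lambda^2 .
\]
The projection is onto a convex set containing $w^*$, and $r\le m$. Hence
\[
 \frac{\norm{c-w^*}^2-\norm{c'-w^*}^2}{2r^2}\ge\lambda\inner{h_t}{c-w^*}/m-\tfrac12\lambda^2 .
\]
Adding the two inequalities proves \eqref{eq:parent}.

If $\norm{w_t-w^*}\le r/64$, then
\[
 v''\ge64e^{-1/2}\lambda^2a/r\ge38\lambda^2v\ge32\lambda^2v\,e^{X-3\lambda^2}.
\]
Combining this with \eqref{eq:parent} and $1+32\lambda^2\ge e^{24\lambda^2}$ proves \eqref{eq:child}.
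\end{proof}

\subsection{Concentration Bound}
Consider a ball that contains $w^*$. If the query is far from $w^*$ on the scale of this ball, the ball tends to gain value. If the query is close, the child supplies the gain. The total weight is bounded, so sustained gains force small balls to appear around $w^*$.

\begin{lemma}\label{lem:conc}
Suppose Assumptions \ref{ass:sol} and \ref{ass:G} hold. Let $S\in(0,R]$ and $\mu\in(0,1]$ be such that $\Delta(w)\ge\mu G\norm{w-w^*}$ for all $w\in\D$ with $\norm{w-w^*}\ge S$. Then Algorithm \ref{alg:balls} satisfies
\[
 \P\{\norm{\hat w-w^*}>3S\}\le\frac{2R}{S}\,\log_2^2(8/\mu)\,\exp(-2^{-24}\mu^2T).
\]
\end{lemma}
\begin{proof}
If $\mu<1/T$, the right side exceeds $1$. Otherwise let $k=\lceil\log_2(1/\mu)\rceil$. The rate $\lambda=2^{-12-k}$ is used by the algorithm, and $2^{-13}\mu\le\lambda\le2^{-12}\mu$.

Call a ball \emph{counted} if it has rate $\lambda$, contains $w^*$, and has radius at least $S$. These properties never change. Let $\Phi_t$ be the total value of the counted balls before round $t$. The initial ball of rate $\lambda$ is counted. With Lemma \ref{lem:weight}, this gives
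\begin{equation}\label{eq:ends}
 \Phi_1\ge\frac1{2R(k+2)^2},\qquad \Phi_{T+1}\le\frac1S .
\end{equation}

Let $I_t$ be the indicator of $\norm{w_t-w^*}\ge S$, and let $\E_t$ denote expectation given everything before the $t$-th answer. For a counted ball $b$, let $v_b^+$ be $v_b'$ plus the value of its new child if that child is counted. We claim that
\begin{equation}\label{eq:ratio}
 \E_t[v_b/v_b^+]\le\exp(8\lambda^2-24\lambda^2I_t).
\end{equation}
Hoeffding's lemma and the subgradient inequality give
\[
 \E_t\left[e^{-X_b+3\lambda^2}\right]\le e^{-\E_tX_b+8\lambda^2},\qquad
 \E_tX_b\ge\frac{\lambda\Delta(w_t)}{Gm_b}\ge0 .
\]
There are three cases.

i) If $I_t=0$, then \eqref{eq:ratio} follows from \eqref{eq:parent}.

ii) If $I_t=1$ and $\norm{w_t-w^*}\le r_b/64$, the child has radius at least $S$ and is counted. Then \eqref{eq:ratio} follows from \eqref{eq:child}.

iii) If $I_t=1$ and $\norm{w_t-w^*}>r_b/64$, then $m_b\le129\norm{w_t-w^*}$ by \eqref{eq:m}. Hence $\E_tX_b\ge\lambda\mu/129\ge24\lambda^2$, and \eqref{eq:ratio} follows from \eqref{eq:parent}.

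Summing over counted balls and using convexity of $x\mapsto1/x$,
\[
 \frac{\Phi_t}{\Phi_{t+1}}\le\Big(\sum_b\frac{v_b}{\Phi_t}\cdot\frac{v_b^+}{v_b}\Big)^{-1}\le\sum_b\frac{v_b}{\Phi_t}\cdot\frac{v_b}{v_b^+}.
\]
By \eqref{eq:ratio}, the process $\Phi_t^{-1}\exp\sum_{s<t}(24\lambda^2I_s-8\lambda^2)$ is therefore a supermartingale. Markov's inequality and \eqref{eq:ends} yield
\[
 \P\Big\{\sum_{t\le T}I_t\ge T/2\Big\}\le\frac{2R}{S}(k+2)^2e^{-4\lambda^2T},
\]
which is at most the stated bound.

Outside this event, more than half of the queries are within $S$ of $w^*$. Any one of them has a majority of the queries within distance $2S$, so $\hat w$ does too. Two majorities intersect, and thus $\norm{\hat w-w^*}\le3S$.
\end{proof}

For a general convex function with a unique minimizer, the lemma applies with $\mu G$ equal to the modulus $\eta(S)$ of \cite[Sec.~IV]{SN}. One run of the algorithm satisfies the bound for every $S$.

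\section{Locally Polyhedral Structure with a Unique Minimum}\label{sec:unique}
\begin{assumption}\label{ass:poly}
(Locally polyhedral assumption) For some $L\in(0,G]$, every $w\in\W$ satisfies $\Delta(w)\ge L\,d(w)$.
\end{assumption}

\begin{theorem}\label{thm:unique}
Suppose Assumptions \ref{ass:sol}--\ref{ass:poly} hold and $\W^*$ is a single point. For every $T\ge1$, Algorithm \ref{alg:balls} satisfies
\[
 \E[F(\hat w)]-F^*\le9GR\log_2(8\kappa)\exp\left(-2^{-25}\,T/\kappa^2\right).
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:conc} applies with $\mu=1/\kappa$ for every $S\in(0,R]$. Write its bound as $AR/S$. A probability that is at most $AR/S$ is also at most $\sqrt{AR/S}$. Since $\norm{\hat w-w^*}\le2R$,
\[
 \E\norm{\hat w-w^*}=3\int_0^R\P\{\norm{\hat w-w^*}>3S\}\,dS\le6R\sqrt A .
\]
Multiplying by $G$ proves the theorem.
\end{proof}

For $\epsilon\le LR/2$, the error is therefore at most $\epsilon$ after $O(\kappa^2\log(GR/\epsilon))$ calls. This replaces $1/\epsilon$ in \cite{SN} by $\log(1/\epsilon)$. Compared with the expectation bound of \cite{XLY}, it removes both a factor $\log(1/\epsilon)$ and the need to know $L$.

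\section{Locally Polyhedral Structure with a General Optimal Set}\label{sec:general}
When $\W^*$ is not a single point, a query can be far from a given minimizer and still be nearly optimal. Case iii) of Lemma \ref{lem:conc} then fails. The algorithm of this section gives each guess $\ell$ of $L$ its own share of the budget. Its basic step contracts when the guess is valid, and does almost no harm when it is not. No choice among the guesses is then needed.

The procedure $\mathrm{Step}_\ell(z,r)$ takes a point $z\in\W$ and a radius $r>0$. Here $G/\ell$ is a positive integer. Put
\[
 f(w)=F(w)+\tfrac\ell2\norm{w-z},\qquad n=2^{18}(G/\ell)^2 .
\]
Starting at $z$, make $n$ projected stochastic subgradient steps for $f$ on $\W\cap B(z,r)$, with step size $r/(2G\sqrt n)$. Let $z'$ be the average of the $n$ queries. Return $(z',r')$, where
\[
 r'=\begin{cases}r/2,&\text{if }\norm{z'-z}\le3r/4,\\ 2r,&\text{otherwise.}\end{cases}
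\]
Shrinking balls are used in \cite{XLY}. Undoing a mistaken reduction by backtracking is an idea from noisy binary search \cite{FRPU}.

\begin{algorithm}
\caption{Sweep over Guesses}\label{alg:sweep}
\begin{algorithmic}
\STATE Fix shares $\pi_0\ge\pi_1\ge\dots\ge0$ with $\sum_k\pi_k\le1$.
\STATE Set $\ell_k=8^{-k}G$, $J_k=\lfloor\pi_kT/(2^{18}64^k)\rfloor$ and $z\leftarrow w_0$.
\FOR{each $k$ with $J_k\ge1$, in decreasing order}
 \STATE $r\leftarrow2^{-J_k/4}R$
 \STATE Repeat $J_k$ times: $(z,r)\leftarrow\mathrm{Step}_{\ell_k}(z,r)$.
\ENDFOR
\STATE Return $\hat w=z$.
\end{algorithmic}
\end{algorithm}

Phase $k$ of Algorithm \ref{alg:sweep} makes at most $\pi_kT$ calls, so the total is at most $T$.

\subsection{Drift}
Fix $\ell$, $z$ and $r$. Let $u$ minimize $f$ on $\W\cap B(z,r)$, and define the relative error $\zeta=(f(z')-f(u))/(\ell r)\ge0$. Since $f(u)\le f(z)$,
\begin{equation}\label{eq:descent}
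 \Delta(z')+\tfrac\ell2\norm{z'-z}\le\Delta(z)+\zeta\ell r .
\end{equation}

\begin{lemma}\label{lem:harmless}
Suppose Assumptions \ref{ass:sol} and \ref{ass:G} hold. Then $\E[\zeta^2]\le2^{-14}$ and
\[
 \E\left[\Delta(z')+\ell r'/4\right]\le\Delta(z)+\ell r/4 .
\]
\end{lemma}
\begin{proof}
Let $y_s$ be the queries, $\hat q_s$ the stochastic subgradients of $f$, and $q_s$ their conditional means. Convexity gives
\[
 f(z')-f(u)\le\frac1n\sum_s\inner{\hat q_s}{y_s-u}+\frac1n\sum_s\inner{q_s-\hat q_s}{y_s-u}.
\]
We have $\norm{\hat q_s}\le2G$. With step size $\alpha$, telescoping $\norm{y_s-u}^2$ bounds the first term by $r^2/(2\alpha n)+2\alpha G^2=2Gr/\sqrt n$. The second term is an average of martingale differences, each with variance at most $4G^2r^2$. So the $L^2$ norm of $f(z')-f(u)$ is at most $4Gr/\sqrt n=2^{-7}\ell r$. This proves the first claim.

In both cases of the radius update, $r'\le r/2+2\norm{z'-z}$. By \eqref{eq:descent},
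\[
 \Delta(z')+\ell r'/4\le\Delta(z)+(\zeta+1/8)\ell r .
\]
The second claim follows because $\E\zeta\le1/8$.
\end{proof}

The next potential is small only when the radius is small and is not much smaller than the remaining error:
\[
 V(z,r)=\max\left\{r,\ \frac{16\Delta(z)^2}{\ell^2r}\right\}.
\]
Taking the geometric mean of the two terms gives $\Delta(z)\le\ell V(z,r)/4$.

\begin{lemma}\label{lem:drift}
Suppose Assumptions \ref{ass:sol}--\ref{ass:poly} hold and $\ell\le L$. Then $\E[V(z',r')]\le2^{-3/4}V(z,r)$.
\end{lemma}
\begin{proof}
Write $V$ and $V'$ for the old and new potentials. We first show that $\zeta\le1/16$ implies $V'\le V/2$.

i) Suppose $r'=r/2$. If $z'$ is not optimal, move it toward its nearest minimizer by the fraction $\beta=\min\{1,r/(4d(z'))\}$. The new point lies in $\W\cap B(z,r)$, and $f$ decreases by at least
\[
 \beta\left(\Delta(z')-\tfrac\ell2d(z')\right)\ge\beta\Delta(z')/2 .
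\]
Hence $\beta\Delta(z')\le\ell r/8$. If $\beta<1$, Assumption \ref{ass:poly} would give $\beta\Delta(z')\ge\ell r/4$. So $\Delta(z')\le\ell r/8$, which also holds if $z'$ is optimal. Thus $V'=r/2\le V/2$.

ii) Suppose $r'=2r$. Then \eqref{eq:descent} gives $\Delta(z')\le\Delta(z)$. If $d(z)\le r$, comparing $f(z')$ with the value of $f$ at the minimizer nearest to $z$ gives $\norm{z'-z}\le d(z)+r/8$. Therefore $d(z)\ge5r/8$ in any case, and $V\ge16d(z)^2/r\ge4r$. Both terms of $V'$ are then at most $V/2$.

If $\zeta>1/16$, then \eqref{eq:descent} gives
\[
 V'\le\max\left\{2r,\ \frac{64\Delta(z)^2}{\ell^2r}+64\zeta^2r\right\}\le(4+64\zeta^2)V\le1088\zeta^2V .
\]
By Lemma \ref{lem:harmless}, $\E V'\le(1/2+1088\cdot2^{-14})V\le2^{-3/4}V$.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{ass:sol}--\ref{ass:poly} hold, and let $k=\lceil\log_8\kappa\rceil$. For every $T\ge1$, Algorithm \ref{alg:sweep} satisfies
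\[
 \E[F(\hat w)]-F^*\le40\kappa GR\exp\left(-2^{-27}\,\pi_kT/\kappa^2\right).
\]
\end{theorem}
\begin{proof}
We have $L/8\le\ell_k\le L$. Write $J=J_k$, and regard phase $k$ as empty if $J=0$.

The shares are nonincreasing, so $J_{j+1}\le J_j/64$ for all $j$. At most $J/63$ steps therefore precede phase $k$. A step at most doubles $\max\{d(z),r,R\}$, and resetting the radius does not increase this quantity. So phase $k$ starts with $\Delta(z)\le2^{J/63}GR$ and $r=2^{-J/4}R$. Its initial potential is at most
\[
 16(G/\ell_k)^2R\,2^{2J/63+J/4}.
\]
Applying Lemma \ref{lem:drift} $J$ times and using $\Delta\le\ell_kV/4$, the phase ends with
\[
 \E\Delta(z)\le4(G/\ell_k)GR\,2^{-J/4}\le32\kappa GR\,2^{-J/4}.
\]
By Lemma \ref{lem:harmless}, each later phase $j<k$ adds at most $\ell_jR\,2^{-J_j/4}/4$ to $\E\Delta(z)$. Since $J_j\ge J$, these additions total at most $GR\,2^{-J/4}$. Hence $\E\Delta(\hat w)\le33\kappa GR\,2^{-J/4}$. Substituting $J\ge\pi_kT/(2^{24}\kappa^2)-1$ proves the theorem.
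\end{proof}

With $\pi_k$ proportional to $1/((k+2)\log^2(k+2))$, the exponent has order $1/(\kappa^2\log\kappa\,(\log\log\kappa)^2)$ for large $\kappa$. If a bound $\kappa\le\bar\kappa$ is available, equal shares for $k\le\lceil\log_8\bar\kappa\rceil$ give order $1/(\kappa^2\log\bar\kappa)$.

\section{Lower Bounds}\label{sec:lower}
An algorithm in this section may be randomized. It makes $T$ queries in $\W$ and returns a point of $\W$. The oracles answer with vectors $\sum_i\sigma_i\xi_ie_i$. Here the $e_i$ are orthonormal, the \emph{amplitudes} $\sigma_i$ are positive, and the $\xi_i$ are independent random signs with means in $[-1/2,1/2]$.

\begin{lemma}\label{lem:signs}
Suppose two such laws have the same directions and amplitudes, and their means differ by $h$. Under either law, the likelihood ratio of the other has second moment at most $\exp(2\sum_i\inner{h}{e_i}^2/\sigma_i^2)$.
\end{lemma}
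\begin{proof}
For one sign with mean $p$ and reference mean $q$, the second moment is $1+(p-q)^2/(1-q^2)\le e^{2(p-q)^2}$. Multiply over the signs.
\end{proof}

These bounds multiply over adaptive rounds by conditioning. They are used with the Cauchy--Schwarz inequality: if $\P(A)=\E_\Q[\Lambda\mathbf{1}_A]$, then
\begin{equation}\label{eq:change}
 \P(A)^2\le\E_\Q[\Lambda^2]\,\Q(A).
\end{equation}

\subsection{Unique Minimum}
The standard two-point argument shows that the exponent in Theorem \ref{thm:unique} has the best possible order.

\begin{theorem}\label{thm:twopoint}
Let $\kappa\ge2$ and $\W=[-R,R]$. For every algorithm, even one that knows $L$, some instance with a unique minimizer satisfies Assumptions \ref{ass:sol}--\ref{ass:poly} and has error at least $\frac14LR\,e^{-2T/\kappa^2}$.
\end{theorem}
\begin{proof}
Take $F(w)=\pm Lw$, with answers in $\{-G,G\}$. When the algorithm receives fair signs, one of the events $\{\hat w\ge0\}$ and $\{\hat w\le0\}$ has probability at least $1/2$. Choose the function whose error on that event is at least $LR$. By Lemma \ref{lem:signs} and \eqref{eq:change}, its oracle gives the event probability at least $\frac14e^{-2T/\kappa^2}$.
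\end{proof}

\subsection{A Chain of Problems}
The next construction has $K$ stages of increasing sharpness. Solving one stage forces a small move in a new direction, and this move creates the next stage. At the confidence level required for a given stage, the slopes of all earlier stages are hidden by noise. So each stage may be the one that determines $L$, and an algorithm must solve all of them in turn. Hiding directions in a high-dimensional space is a standard technique \cite{NY,WS}.

Fix $K\ge64$. For $j=1,\dots,K$ define
\[
 \mu_j=K^{j-K-1},\qquad \gamma_j=\exp(-20T\mu_j^2/K),\qquad \Gamma_j=\gamma_j\Gamma_{j-1}/4,
\]
with $\Gamma_0=1$. Assume $T$ is large enough that every $\gamma_j\le1/2$. Put $\tau=\Gamma_K/2$ and $m=\lceil2K/(\tau^2\gamma_K)\rceil$.

Let $\W$ be the product of $2K$ unit balls of $\mathbb{R}^m$, and let $w_0=0$. The hidden parameters are numbers $\theta_1,\dots,\theta_K\in[0,1/2]$ and unit vectors $u_1,v_1,\dots,u_K,v_K$, one in each factor. They define the ordered list of coordinates
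\[
 x_1,y_1,\dots,x_K,y_K,\qquad x_j=\inner{u_j}{w},\quad y_j=\inner{v_j}{w}.
\]
With $y_0=1$, set
\[
 \phi_j(w)=\max\{0,\ x_j-\theta_jy_{j-1}-2\tau,\ \theta_jy_{j-1}-x_j-2\tau,\ \gamma_jy_{j-1}-y_j-2\tau\}.
\]
The first maximal piece in this list is \emph{selected}. Its gradient is written $\nabla\phi_j(w)$, and has squared norm at most $5/4$. The last piece is called the \emph{key piece}. The $K$ instances are
\[
 F_i=\sum_{j=i}^K\mu_j\phi_j,\qquad i=1,\dots,K .
\]

Call $w$ \emph{quiet at $j$} if $y_j$ and all later coordinates have absolute value at most $\tau$. In that case $\nabla\phi_{j'}(w)=0$ for all $j'>j$. The \emph{stage} $s$ of $w$ is the least $j\ge1$ at which $w$ is quiet, or $K$ if there is none. At a query of stage $s$, the oracle for $F_i$ uses the following directions:
\begin{itemize}
\item $u_s$ and, if $s>1$, $v_{s-1}$, each with amplitude $1/2$;
\item all directions that precede these, with amplitude $1/(2\sqrt K)$;
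\item $v_s$, with amplitude $1/(2\sqrt K)$, but only if the key piece of $\phi_s$ is selected.
\end{itemize}
The signs are biased so that the answer has mean $\sum_{j\ge i}\mu_j\nabla\phi_j(w)$. The directions and amplitudes do not depend on $i$, and the law of an answer depends only on the current query.

\begin{lemma}\label{lem:valid}
For all values of the hidden parameters, instance $i$ is well defined and satisfies Assumptions \ref{ass:sol}--\ref{ass:poly} with $F^*=0$, $G=1$ and $L=\mu_i/16$. Moreover, $d(w_0)\le1$.
\end{lemma}
\begin{proof}
The prescribed mean lies in the span of the directions used. Its norm is at most $2/K\le1/(4\sqrt K)$, so all sign means lie in $[-1/2,1/2]$. The squared norm of an answer is at most $1/2+2K/(4K)=1$. The point $\sum_j(x_ju_j+y_jv_j)$ with $x_j=\theta_jy_{j-1}$ and $y_j=\gamma_jy_{j-1}$ makes every $\phi_j$ zero, and has squared norm at most $2/3$.

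To verify Assumption \ref{ass:poly}, fix $w\in\W$ and put $y'_{i-1}=y_{i-1}$. For $j=i,\dots,K$, let $y_j'=\max\{y_j,\gamma_jy'_{j-1}-2\tau\}$. Let $x_j'$ be the number nearest to $x_j$ with $|x'_j-\theta_jy'_{j-1}|\le2\tau$. The new coordinates make $F_i$ zero. Both $|y_j'-y_j|$ and $|x_j'-x_j|$ are at most $\phi_j(w)+\frac12|y'_{j-1}-y_{j-1}|$. So the coordinate changes total at most $4\sum_{j\ge i}\phi_j(w)$.

A coordinate that increases ends at a value at most $1/2$. An increase by $\delta$ can thus be realized by moving its block toward the corresponding unit vector, by a fraction at most $2\delta$. This stays in the unit ball and covers distance at most $4\delta$. Decreases are symmetric. Hence $d(w)\le16\sum_{j\ge i}\phi_j(w)\le16F_i(w)/\mu_i$.
\end{proof}

\subsection{Transient Time}
The next lemma shows that $T$ queries are too few to reach the end of the chain.

\begin{lemma}\label{lem:slow}
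Let $T$ be sufficiently large in terms of $K$. For every algorithm there are hidden parameters such that, on instance $1$, the output has $|y_K|\le\tau$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Draw all hidden parameters independently and uniformly, and treat the output as query $T+1$. Say that a query \emph{opens} $j$ if it is not quiet at $j$, or if it selects the key piece of $\phi_j$. Let $t_j$ be the first round that opens $j$, or $\infty$ if there is none, and let $t_0=1$. A query that does not open $j-1$ does not open $j$, so $t_0\le t_1\le\dots\le t_K$. If the output has $|y_K|>\tau$, then $t_K\le T+1$, and one of the events
\[
 A_j=\{t_j\le T+1,\ t_j-t_{j-1}\le T/K\}
\]
occurs. It suffices to show that each has average probability at most $1/(2K)$.

Fix $j$ and define a reference oracle by three changes to the oracle for $F_1$. It computes the stage as if $y_j$ and all later coordinates were zero. It never uses $v_j$. Its mean is $\sum_{j'<j}\mu_{j'}\nabla\phi_{j'}(w)$. For fixed parameters, let $\P$ and $\Q$ be the laws of the run with the true oracle and with the reference oracle.

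Consider a query that does not open $j$. The two oracles use the same directions and amplitudes there, and their means differ by $\mu_j\nabla\phi_j(w)$. This difference is zero unless the stage is $j$, which cannot happen before round $t_{j-1}$. If the stage is $j$, the difference involves only directions of amplitude $1/2$. Lemma \ref{lem:signs} then bounds the second moment of the likelihood ratio by $e^{10\mu_j^2}$.

Let $\Lambda$ be the product of the likelihood ratios over the rounds $t\le T$ with
\[
 t_{j-1}\le t<\min\{t_j,\ t_{j-1}+\lfloor T/K\rfloor\}.
\]
Whether a round is included is determined before its answer is drawn. Hence $\E_\Q\Lambda^2\le e^{10T\mu_j^2/K}$. The event $A_j$ is determined before the answer in round $t_j$, and on $A_j$ the product includes every earlier round in which the oracles differ. Thus $\P(A_j)=\E_\Q[\Lambda\mathbf{1}_{A_j}]$.

The reference oracle does not depend on $\theta_j$, on $v_j$, or on any later direction. Under $\Q$, each query is therefore independent of these parameters. By Chebyshev's inequality, it fails to be quiet at $j$ with probability at most $2K/(m\tau^2)\le\gamma_j$. If it is quiet at $j$ and selects the key piece, then
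\[
 \gamma_jy_{j-1}>\tau,\qquad |x_j-\theta_jy_{j-1}|\le\gamma_jy_{j-1}+\tau\le2\gamma_jy_{j-1}.
\]
This places $\theta_j$ within $2\gamma_j$ of $x_j/y_{j-1}$, which has probability at most $8\gamma_j$. So the average of $\Q(A_j)$ over the parameters is at most $9(T+1)\gamma_j$.

By \eqref{eq:change} and Jensen's inequality, the average of $\P(A_j)$ is at most $3\sqrt{T+1}\,e^{-5T\mu_j^2/K}$. This is below $1/(2K)$ for large $T$.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{thm:price}
Let $K\ge64$, and let $T$ be sufficiently large in terms of $K$. There is a compact convex set $\W$, of dimension $e^{O(T)}$, with the following property. For every algorithm, some instance on $\W$ satisfies Assumptions \ref{ass:sol}--\ref{ass:poly} with $G=1$, $d(w_0)\le1$ and some $\kappa\le16K^K$, and has
\[
 \E[F(\hat w)]-F^*\ge\exp\left(-\frac{2^{14}\,T}{K\kappa^2}\right).
\]
\end{theorem}
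\begin{proof}
Fix the parameters given by Lemma \ref{lem:slow}, and let $\P_i$ be the law of the run on instance $i$. Suppose the output has $|y_K|\le\tau$. Since $y_0=\Gamma_0$ and $\tau<\Gamma_K$, there is a first index $j\ge1$ with $y_j<\Gamma_j$. The key piece then gives
\[
 \phi_j(\hat w)\ge\gamma_j\Gamma_{j-1}-\Gamma_j-2\tau\ge\Gamma_j .
\]
So for some fixed $j$, the event $A=\{\phi_j(\hat w)\ge\Gamma_j\}$ has $\P_1(A)\ge1/(2K)$.

The oracles for $F_1$ and $F_j$ use the same directions and amplitudes at every query. Their means differ by $\sum_{i<j}\mu_i\nabla\phi_i$, which has norm at most $2\mu_j/K$. Every amplitude is at least $1/(2\sqrt K)$. Lemma \ref{lem:signs} and \eqref{eq:change} give
\[
 \P_j(A)\ge\frac1{4K^2}\,e^{-32T\mu_j^2/K}.
\]
Also $\Gamma_j\ge4^{-K}e^{-21T\mu_j^2/K}$, because $\sum_{i\le j}\mu_i^2\le1.05\mu_j^2$. For large $T$, the error on instance $j$ is therefore at least
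\[
 \mu_j\Gamma_j\P_j(A)\ge\frac{\mu_j}{4^{K+1}K^2}\,e^{-53T\mu_j^2/K}\ge e^{-64T\mu_j^2/K}.
\]
By Lemma \ref{lem:valid}, this instance satisfies the assumptions with $\kappa=16/\mu_j\le16K^K$.
\end{proof}

Given a large $\bar\kappa$, take the largest $K$ with $16K^K\le\bar\kappa$. It has order $\log\bar\kappa/\log\log\bar\kappa$. Suppose an algorithm has error at most $e^{o(T)}GR\exp(-T/(P\kappa^2))$, uniformly over all dimensions and all instances with $\kappa\le\bar\kappa$. Theorem \ref{thm:price} forces $P\ge2^{-14}K$. Together with Theorem \ref{thm:general}, the best possible $P$ satisfies
\[
 c\,\frac{\log\bar\kappa}{\log\log\bar\kappa}\le P\le C\log\bar\kappa
\]
for absolute constants $c,C>0$. For instances with a unique minimizer, Theorems \ref{thm:unique} and \ref{thm:twopoint} show that the best $P$ lies between two absolute constants.

\section{Conclusion}\label{sec:conclusion}
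Under the locally polyhedral assumption, the $O(1/T)$ expected error of \cite{SN} can be improved to a linear rate without knowing the sharpness. For a unique minimizer, the exponent has the optimal order $L^2/G^2$. For general optimal sets, a nearly logarithmic loss in $G/L$ is both necessary and sufficient for dimension-free guarantees. Two questions remain open. The upper and lower bounds on this loss differ by a factor $\log\log\bar\kappa$. The lower bound also uses a dimension exponential in $T$, so it does not decide whether the loss persists in fixed dimension.

\end{document}
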